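# Copula-based Kernel Identity Tests for Multidimensional Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to decide whether an unknown $d$-dimensional histogram with $k$ pieces equals a given distribution or is $\epsilon$-far from it in total variation. For every fixed $d$ the answer is $\Theta(\sqrt{k}\,(\log k)^{(d-1)/2}/\epsilon^2)$. The best earlier test has logarithmic exponent $2.5d$. Our upper bound is also smaller than the lower bound stated in the literature, whose exponent $d-1$ must be halved. The basic test makes the marginals uniform and estimates a Maximum Mean Discrepancy from the uniform distribution on the cube. It achieves the same optimal rate in the $\mathcal A_k$ distance for every continuous product reference, with no assumption on the unknown distribution. When $d$ grows, our upper and lower bounds agree up to a factor $2^{O(d)}$.

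## 1. Introduction

Deciding whether data come from a specified model is a basic task in statistics and property testing. We are given a distribution $p$ and samples from an unknown distribution $q$. A tester must accept if $q=p$ and reject if $q$ is $\epsilon$-far from $p$, in each case with probability at least $2/3$. On a continuous domain some structure is needed, and histograms, which are piecewise constant on unknown boxes, are a standard choice.

For univariate histograms with $k$ pieces the sample complexity is $\Theta(\sqrt k/\epsilon^2)$ (Diakonikolas et al., 2015). In higher dimensions the tester also has to cope with the unknown shapes of the boxes. Diakonikolas, Kane & Peebles (2019) gave a tester that uses
$$O\big(2^{d/2}\sqrt k\,\log^{2.5d}(dk/\epsilon)/\epsilon^2\big)$$
samples. They showed that some logarithmic factor is necessary and left its precise power open. Their Theorem 1.1 states the lower bound $(\sqrt k/\epsilon^2)\,\Omega(\log k/d)^{d-1}$, which is also quoted in later work on two-sample testing (Diakonikolas, Kane & Liu, 2024). We know of no later improvement of either bound.

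This paper settles the question. Put
$$m^*(k,d,\epsilon)=\frac1{\epsilon^2}\sqrt{k\binom{\lceil\log k\rceil+d-1}{d-1}}.$$
*We prove three results.* (i) If $p$ is a product of continuous distributions, then $2^{O(d)}m^*$ samples suffice to test an arbitrary $q$ in the $\mathcal A_k$ distance. (ii) If $p$ is any density, the same number suffices to test a $k$-histogram in total variation. (iii) Both problems require $2^{-O(d)}m^*$ samples, already for uniform $p$.

For fixed $d$ the exponent of the logarithm is therefore $(d-1)/2$, and no factor $\log(1/\epsilon)$ is needed. In particular, the lower bound quoted above cannot hold as stated for $d\ge2$. The construction behind it is sound, and we use it to prove (iii). For growing $d$ our improvement is polynomial. At $d\approx\log k/\log\log k$ the earlier upper bound exceeds $k/\epsilon^2$, whereas ours is $k^{1/2+o(1)}/\epsilon^2$.

Our starting point is the dependence measure of Póczos, Ghahramani & Schneider (2012). They make the marginals uniform and then measure the distance to the uniform distribution on the cube in a reproducing kernel Hilbert space. This suits our problem, because increasing transformations of the coordinates preserve boxes. As the kernel we take a count of the dyadic boxes of a given volume that contain both arguments. These boxes form about $\log^{d-1}k$ partitions of the cube. The noise terms of different partitions are nearly uncorrelated, so a single kernel statistic pays only the square root of their number. For a general $p$ we use the same kernel on level sets where $p$ is nearly uniform.

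Several other ingredients come from earlier work. Dyadic covers at marginal quantiles, and the halving of a cell according to the values of $p$, appear in Diakonikolas et al. (2019). Grouping points by the size of $p$ goes back to Batu et al. (2001). Our statistic is a version, for overlapping sets, of the usual $\ell_2$ statistic (see Chan et al., 2014). The orthogonality behind the exponent $(d-1)/2$ is familiar from discrepancy theory (Roth, 1954). All proofs are in the Appendix.

**Notation**: Logarithms have base 2, and $|D|$ is the volume of $D$. A density and its measure share a symbol. We assume $k\ge2$ and $0<\epsilon\le1/2$. We write $x\lesssim y$ if $x\le c^dy$ for an absolute constant $c$. Let $N(a)=\binom{a+d-1}{d-1}$, the number of nonnegative integer $d$-vectors with sum $a$. The identities $N(a)=\prod_{i=1}^{d-1}(1+a/i)$ and $\sum_aN(a)z^a=(1-z)^{-d}$ give
$$N(a+b)\le N(a)N(b),\quad N(ra)\le r^dN(a),\quad (1+a/d)^{d-1}\le N(a)\lesssim2^{\gamma a}\tag{1}$$
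for integers $r\ge1$ and each fixed $\gamma>0$. Rounding $k$ to a power of two changes $m^*$ by a factor $2^{O(d)}$, so we take $k=2^n$. We put $L=N(n)$ and $w_t=2^{-t}/k$.

## 2. Maximum Mean Discrepancy

We first fix the testing problems and the statistic that we will use.

**Definition 1.** *A box is a product of $d$ intervals. A $k$-histogram is a density on $\mathbb R^d$ that is constant on each of at most $k$ disjoint boxes and zero elsewhere. The $\mathcal A_k$ distance is*
$$\|p-q\|_{\mathcal A_k}=\sup\sum_{i=1}^k|p(R_i)-q(R_i)|,$$
*where the supremum runs over disjoint boxes $R_1,\dots,R_k$.*

A finite indexed family $\mathcal E$ of measurable sets defines the positive semidefinite kernel $\kappa(x,y)=\sum_{E\in\mathcal E}1_E(x)1_E(y)$. The squared Maximum Mean Discrepancy (MMD; Gretton et al., 2012) between $p$ and $q$ for this kernel is
$$S=\sum_{E\in\mathcal E}(q(E)-p(E))^2.$$
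Draw a Poisson$(m)$ number of points from $q$, and let $X_E$ count those in $E$. Define
$$Y=\sum_{E\in\mathcal E}\big[(X_E-mp(E))^2-X_E\big],\qquad V(q)=\sum_{E,E'\in\mathcal E}q(E\cap E')^2 .$$

**Lemma 2.** *We have $\mathbb EY=m^2S$ and $\operatorname{Var}Y\le2m^2V(q)+4m^3S\sqrt{V(q)}$.*

## 3. The Copula Transformation and Dyadic Boxes

Let $p$ be a product of distributions with continuous cdf's $F_1,\dots,F_d$. Let $O_j$ be the set of points at which $F_j$ takes a value that it takes nowhere else. The set $O=\prod_jO_j$ has $p$-measure one. On $O$ define the copula transformation $\mathbf F(x)=(F_1(x_1),\dots,F_d(x_d))$, and send all other points to a fixed point outside the cube $[0,1)^d$. The reference marginals are known here, so we do not need to estimate them by ranks.

**Lemma 3.** *The map $\mathbf F$ takes $p$ to the uniform distribution on the cube. Suppose $\|p-q\|_{\mathcal A_k}\ge\epsilon$. Let $q'$ be the image of $q$, and let $\eta$ be its mass outside the cube. Then there are $k$ disjoint boxes $R_i'$ in the cube with $\sum_i\big|q'(R_i')-|R_i'|\big|\ge0.99\epsilon-\eta$.*

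A *dyadic box* is a set $\prod_j[i_j2^{-a_j},(i_j+1)2^{-a_j})$ with $i,a\in\mathbb Z^d$. Its *shape* is the vector $a$. Distances between shapes are measured in $\ell_1$. The next lemma cuts an arbitrary box into dyadic boxes, with few of each volume.

**Lemma 4.** *Let $R$ be a bounded box of positive volume. There are a power of two $v\le|R|$ and families $\mathcal I_i\subseteq\mathcal G_i$, $i\ge0$, with the following properties.*

1. *$\mathcal G_i$ consists of at most $4^dN(i)$ dyadic boxes of volume $2^{-i}v$. They lie in the cube if $R$ does.*
2. *The members of $\bigcup_i\mathcal I_i$ are disjoint, lie in $R$, and cover its interior.*
3. *For every $r\ge0$, the members of $\mathcal I_0,\dots,\mathcal I_r$ and $\mathcal G_r$ together cover $R$.*

For any density $p$, define the *layers* $U_\ell=\{2^{\ell-1}<p\le2^\ell\}$, $\ell\in\mathbb Z$. A pair $(D,\ell)$, with $D$ a dyadic box, has *level* $t$ if $2^\ell|D|=w_t$. In that case $p(D\cap U_\ell)\le w_t$.

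Each level contains infinitely many shapes. Nevertheless, its total collision probability is never much larger than that of the dyadic boxes inside the uniform cube.

**Lemma 5.** *For every density $p$ and every $t\ge0$,*
$$\sum_{(D,\ell)\text{ of level }t}p(D\cap U_\ell)^2\lesssim w_tN(n+t).$$

## 4. Identity Testing

We describe the test in a form that also covers general references. Its parameters are
$$m=\frac{\alpha^d\sqrt{kL}}{\epsilon^2},\qquad T=\Big\lceil\log\frac{\beta^d}{\epsilon^2}\Big\rceil,\qquad M=\lceil\log m\rceil,\qquad H=4M .$$
Here $\beta$ is a large absolute constant, and $\alpha$ is a larger one chosen after $\beta$. The constants hidden in $\lesssim$ depend on neither. We have $n\le2M$ and $T\le M$.

**Definition 6.** *A frame for $p$ consists of a finite set of level-$0$ pairs, called roots, and an exceptional set $Z\supseteq\{p=0\}$ with $p(Z)\le\epsilon/50$. We require that two roots $(D,\ell)$, $(D',\ell)$ have shapes at distance at most $60M$, unless $D\cap D'\cap U_\ell\subseteq Z$.*

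A *cell* is a set $C=(D\cap U_\ell)\setminus Z$, where $D$ is a dyadic sub-box of $D_0$ for some root $(D_0,\ell)$. Cells are indexed by their pairs $(D,\ell)$ and inherit their levels. Split every cell into two *half-cells* of equal volume, so that the values of $p$ on one are at most its values on the other. Let $S_t$, $Y_t$, $V_t$ be the quantities of Section 2 for the half-cells of level $t$.

For the uniform distribution there is one layer, the roots are the dyadic boxes of volume $1/k$ in the cube, and $Z$ is the complement of the cube. The cells are then dyadic boxes, which we halve in the first coordinate.

The test draws a Poisson$(m)$ number of points from $q$. It rejects if any of the following happens.

- **(R1)** More than $m\epsilon/8$ points lie in $Z$.
- **(R2)** Two points lie in $D\cap U_\ell$ for some pair $(D,\ell)$ of level $H$.
- **(R3)** $Y_t>10(t+1)\,m\sqrt{V_t(p)}$ for some $0\le t\le H$.

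Stopping after $2m$ samples changes the error probabilities by at most $1/m$.

The main difficulty is that $q$ may have narrow spikes, which inflate the variance of $Y_t$. The next lemma shows that such inflation is accompanied by a large MMD at the same or a finer level. Put $J=2^dN(68M)$.

**Lemma 7** (Variance of the kernels). *For every frame, every $q$ and $0\le t\le H$,*
$$(t+1)^2V_t(p)+V_t(q)\lesssim2^{-t/2}\frac Lk+J\Big(\frac1{m^2}+\max_{t\le s\le H}S_s\Big).$$

**Definition 8.** *A witness is a family of half-cells of levels at most $T$, with at most $c_1^dk2^{t/8}$ members of each level $t$, such that $\sum_E|q(E)-p(E)|\ge\epsilon/20$. Here $c_1$ is a large absolute constant, fixed before $\beta$.*

**Lemma 9.** *If $q=p$, the test rejects with probability at most $0.1$. If $q(Z)>\epsilon/4$, or if a witness exists, it rejects with probability at least $0.9$.*

Lemmas 3 and 4 supply a witness for product references.

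**Theorem 10** (Product references). *Let $p$ be a product of continuous distributions, and let $q$ be any distribution on $\mathbb R^d$. Apply the test for the uniform distribution to the copula transformed sample. It distinguishes $q=p$ from $\|p-q\|_{\mathcal A_k}\ge\epsilon$ with $2^{O(d)}m^*(k,d,\epsilon)$ samples.*

Given the transformed sample, this test runs in time polynomial in $m$.

## 5. General Reference Distributions

When $p$ is not a product, no coordinatewise transformation needs to make it uniform, so we work within its layers. We must avoid points that lie in boxes of very different shapes. We must also avoid points where $p$ is far smaller than its typical value on a surrounding box.

Let $f^*(x)$ be the supremum of the averages of $\sqrt p$ over dyadic boxes containing $x$. Take as roots all level-$0$ pairs with $p(D\cap U_\ell)\ge2^{-7M}$. Let $Z$ be the union of the following sets:

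- $\{p=0\}$;
- $\{f^*>2^T\sqrt p\}$;
- $D\cap D'\cap U_\ell$, for all roots $(D,\ell)$, $(D',\ell)$ whose shapes are more than $60M$ apart.

**Lemma 11.** *These choices form a frame for $p$.*

**Theorem 12** (General references). *Let $p$ be any density on $\mathbb R^d$. With this frame, the test uses $2^{O(d)}m^*(k,d,\epsilon)$ samples. It accepts with probability at least $2/3$ if $q=p$. It rejects with probability at least $2/3$ if $d_{TV}(p,q)\ge\epsilon$ and $q$ is within total variation distance $\epsilon/200$ of a $k$-histogram.*

Histograms on an integer grid are covered too: spread each sample uniformly over its unit cube.

## 6. Lower Bound

We use the construction of Diakonikolas et al. (2019), in which each of many regions carries a random checkerboard of random shape. The hidden shapes reduce the $\chi^2$ divergence by a factor of about $L$. In the relevant range this divergence is quadratic in the sample size, so the sample size gains a factor $\sqrt L$.

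**Theorem 13** (Lower bound). *Distinguishing the uniform distribution on the cube from $k$-histograms at total variation distance at least $\epsilon$ requires $2^{-O(d)}m^*(k,d,\epsilon)$ samples. The same bound holds for the $\mathcal A_k$ distance.*

**Corollary 14.** *For fixed $d$, both testing problems have worst-case sample complexity $\Theta(\sqrt k\,(\log k)^{(d-1)/2}/\epsilon^2)$. If $d=d(k)$ and $k\to\infty$, the complexity is $k^{1/2+o(1)}/\epsilon^2$ if and only if $d=o(\log k)$.*

## 7. Discussion and Conclusion

A kernel distance from uniformity gives a sample-optimal identity test for histograms in every fixed dimension. The saving comes from treating all shapes in one kernel, and Lemma 5 extends it from the cube to arbitrary reference densities.

Three questions remain. We have not determined the factor $2^{O(d)}$. Theorem 12 concerns sample size only, and we have not analyzed the cost of computing its frame. Finally, for the $\mathcal A_k$ distance with unrestricted $q$, our sharp bound covers product references. We do not know whether other copulas require a higher power of the logarithm.

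## Appendix: Proofs

Write $\nu=q-p$. Finitely many error terms below are shown to be $\lesssim2^{-T/2}$. We choose $\beta$ so that each is at most $\epsilon/100$.

### A.1. Proof of Lemma 2

Put $\xi_E=X_E-mq(E)$ and $\Gamma_{EE'}=q(E\cap E')$. Then
$$Y=m^2S+2m\sum_E\nu(E)\xi_E+\sum_E(\xi_E^2-X_E).$$
Split two sets into their intersection and their differences, on which the counts are independent Poisson variables. This shows that $\xi_E^2-X_E$ is centered and uncorrelated with every $\xi_{E'}$, and that
$$\operatorname{Cov}(\xi_E,\xi_{E'})=m\Gamma_{EE'},\qquad\operatorname{Cov}(\xi_E^2-X_E,\xi_{E'}^2-X_{E'})=2m^2\Gamma_{EE'}^2.$$
Hence $\operatorname{Var}Y=4m^3\nu^\top\Gamma\nu+2m^2\|\Gamma\|_F^2$. Finally, $\|\Gamma\|_F^2=V(q)$ and $\nu^\top\Gamma\nu\le S\|\Gamma\|_F$. ∎

### A.2. Proofs of Lemmas 3 and 4

*Lemma 3.* The first claim is the probability integral transform. Choose disjoint boxes $R_i=\prod_jR_{ij}$ with $\sum_i|\nu(R_i)|\ge0.99\epsilon$. Let $R_i'$ be the product of the convex hulls of the sets $F_j(R_{ij}\cap O_j)$. Since $F_j$ is strictly increasing on $O_j$, the $R_i'$ are disjoint and $\mathbf F^{-1}(R_i')=R_i\cap O$. Removing the complement of $O$ loses at most $\eta$ from the sum. ∎

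*Lemma 4.* For a side $I$ of $R$, let $h$ be the largest power of two not exceeding $|I|$. Generation $0$ consists of the dyadic intervals of length $h$ that meet $I$. There are at most three. Call an interval *inner* if it lies in $I$. Generation $i+1$ consists of those halves of the non-inner intervals of generation $i$ that meet $I$. Only the leftmost and rightmost intervals of a generation can be non-inner, so each generation has at most four members. The inner intervals are disjoint and cover the interior of $I$.

Let $v$ be the product of the lengths $h$. Let $\mathcal G_i$ consist of the products of intervals whose generations sum to $i$, and let $\mathcal I_i$ consist of those whose sides are all inner. Properties 1 and 2 follow.

For $x\in R$, let $g_j\le\infty$ be the generation of the inner interval containing $x_j$. If $\sum_jg_j\le r$, then $x$ is covered by one of $\mathcal I_0,\dots,\mathcal I_r$. Otherwise choose $i_j\le g_j$ with $\sum_ji_j=r$. Each $x_j$ lies in an interval of generation $i_j$, so $x$ is covered by $\mathcal G_r$. ∎

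### A.3. Proof of Lemma 5

Let $0<\delta\le1/2$ and $r=2/(1+\delta)$. The Hardy–Littlewood–Sobolev inequality on the line states that convolution with $|x|^{\delta-1}$ maps $L^r$ to the dual space $L^{r'}$. Its norm is
$$\pi^{1/2-\delta}\,\frac{\Gamma(\delta/2)}{\Gamma((1+\delta)/2)}\le\frac4\delta$$
(Lieb, 1983). Since $r\le r'$, Minkowski's integral inequality lets us apply this one coordinate at a time. Thus convolution with $\prod_j|x_j|^{\delta-1}$ on $\mathbb R^d$ has norm at most $(4/\delta)^d$.

The sum of $|I|^{\delta-1}$ over dyadic intervals containing both $x$ and $y$ is at most $4|x-y|^{\delta-1}$. Therefore every set $U$ of finite volume satisfies
$$\sum_D|D|^{\delta-1}|D\cap U|^2\le(16/\delta)^d|U|^{1+\delta}.\tag{2}$$

For a power of two $v$, put $\sigma(v)=v^{-1}\sum_{|D|=v}|D\cap U|^2$. Halving every box in the first coordinate shows that $\sigma(v/2)\ge\sigma(v)$. The left side of (2) is thus at least $\sum_{i\ge0}(2^{-i}v)^\delta\sigma(v)\ge v^\delta\sigma(v)/\delta$. It follows that
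$$\sigma(v)\le16^d\delta^{1-d}|U|\,(|U|/v)^\delta .$$

Now put $a=n+t$, $U=U_\ell$ and $v=2^{-a-\ell}$. Since $|U_\ell|\le2^{1-\ell}p(U_\ell)$,
$$\sum_{|D|=v}p(D\cap U_\ell)^2\le4^\ell v\sigma(v)\le2\cdot16^d\,\delta^{1-d}\,2^{(a+1)\delta}\,2^{-a}p(U_\ell).$$
Choose $\delta=d/(2(a+d))$. Then $2^{(a+1)\delta}\le2^{d/2}$, and $\delta^{1-d}\le2^{d}N(a)$ by (1). Summing over $\ell$ completes the proof. ∎

### A.4. Proof of Lemma 7

For a probability measure $\mu$, let $Q_s(\mu)$ be the sum of $\mu(C)^2$ over cells of level $s$. Merging half-cells gives
$$V_t(\mu)\le\sum_{C,C'\text{ of level }t}\mu(C\cap C')^2.$$
Cells that meet belong to the same layer. Group the meeting pairs by $\Delta=\operatorname{shape}(D')-\operatorname{shape}(D)$, where $D,D'$ are their boxes.

The vector $\Delta$ has sum zero. By Definition 6, $\|\Delta\|_1\le60M+2t\le68M$. Its first $d-1$ coordinates determine it, so there are at most $J$ possible vectors. Put $j(\Delta)=\|\Delta\|_1/2$. At most $N(j)^2$ vectors have a given value of $j$.

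Fix $\Delta$. The box $D\cap D'$ has shape $\operatorname{shape}(D)+\Delta^+$. Fix an integer vector $0\le\Delta'\le\Delta^+$ with sum $\min(j(\Delta),H-t)$. Assign to the pair the dyadic box $D''\supseteq D\cap D'$ of shape $\operatorname{shape}(D)+\Delta'$. It lies in $D$, so it defines a cell of level $\min(t+j(\Delta),H)$ in the same layer. It also determines $D$. The boxes $D'$ paired with a given $D$ have a common shape, so the intersections assigned to one cell are disjoint. Consequently,
$$V_t(\mu)\le\sum_\Delta Q_{\min(t+j(\Delta),H)}(\mu).\tag{3}$$

Lemma 5 and (1) give $Q_s(p)\lesssim(L/k)2^{-s}N(s)$ and $Q_H(p)\lesssim2^{-3M}$. For $\mu=p$, the right side of (3) is therefore
$$\lesssim\frac Lk2^{-t}N(t)\sum_{j\ge0}N(j)^32^{-j}+J2^{-3M}.$$
Even after multiplication by $(t+1)^2$, this is $\lesssim2^{-t/2}L/k+J/m^2$. For $\mu=q$, insert $Q_s(q)\le2Q_s(p)+4S_s$ into (3). ∎

### A.5. Proof of Lemma 9

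*Rule (R1).* The number of points in $Z$ is Poisson with mean $mq(Z)$, and $m\epsilon\ge\alpha$. By Chebyshev's inequality, for large $\alpha$ this rule fires with probability at most $0.01$ if $q=p$, and at least $0.99$ if $q(Z)>\epsilon/4$.

*The null hypothesis.* By Lemma 5, (R2) fires with probability $\lesssim m^22^{-3M}\le\alpha^{-d}$. This is at most $0.01$ for large $\alpha$. By Lemma 2, (R3) fires with probability at most $\sum_t2/(100(t+1)^2)<0.04$.

*A witness.* Let $W=\max_{0\le s\le H}2^{\min(s,T)/4}S_s$. The Cauchy–Schwarz inequality gives
$$\frac\epsilon{20}\le\sum_{s\le T}\big(c_1^dk2^{s/8}S_s\big)^{1/2}\le(c_1^dkW)^{1/2}\sum_{s\ge0}2^{-s/16}.$$
Thus $W\gtrsim\epsilon^2/k$. Let $t$ attain the maximum, and put $S=S_t$. The weights are nondecreasing, so $S_s\le S$ for $t\le s\le H$. The definitions of $m$ and $T$ yield
$$(mS)^2\gtrsim\alpha^{2d}2^{-t/2}\frac Lk,\qquad m^2S\gtrsim\alpha^{2d}\beta^{-d/4}\frac L\epsilon.\tag{4}$$

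Since $L\lesssim k$, we have $2^{M-n}\lesssim\alpha^d/\epsilon^2$. By (1),
$$J\lesssim N(M)\le L\,N((M-n)_+)\lesssim\alpha^{d/2}L/\epsilon .$$
Taking $\alpha$ large therefore makes $m^2S/J$ exceed $c^d$, for any prescribed constant $c$. In particular $S\ge m^{-2}$. Lemma 7 and (4) now give, for large $\alpha$,
$$(t+1)^2V_t(p)+V_t(q)\le10^{-6}(mS)^2 .$$
The threshold in (R3) is thus at most $m^2S/100$. By Lemma 2 and Chebyshev's inequality,
$$\Pr(Y_t<m^2S/2)\le4(2\cdot10^{-6}+4\cdot10^{-3})<0.02 .$$
∎

### A.6. Proof of Theorem 10

Work with the transformed distributions, so that $p$ is uniform and $Z$ is the complement of the cube. By Lemma 9, it suffices to find a witness under the alternative when $q(Z)\le\epsilon/4$.

Lemma 3 gives $k$ disjoint boxes with $\sum|\nu(R)|\ge0.7\epsilon$. Cut them into at most $2k$ boxes of volume at most $1/k$. The sum does not decrease.

Apply Lemma 4 to each box, and write $v=w_{t_0}$ with $t_0\ge0$. If $t_0\le T$, take $r=T-t_0$. The box is then a disjoint union of inner dyadic boxes of levels at most $T$ and a remainder covered by at most $4^dN(T)$ boxes of level $T$. If $t_0>T$, regard the whole box as a remainder, and cover it by enlarging the members of $\mathcal G_0$ to level $T$ inside the cube. A box of volume zero is treated in the same way, after enclosing it in a box of very small positive volume.

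Let $\mathcal I$ be the family of all inner boxes, and let $\mathcal F$ be the family of distinct covering boxes. Then $\sum_{C\in\mathcal F}p(C)\lesssim N(T)2^{-T}\lesssim2^{-T/2}$. The remainders are disjoint, so their total $(p+q)$-mass is at most $\sum_{C\in\mathcal F}(|\nu(C)|+2p(C))$. Hence
$$0.7\epsilon\le\sum_{C\in\mathcal I}|\nu(C)|+\sum_{C\in\mathcal F}|\nu(C)|+\frac{\epsilon}{50}.$$
The family $\mathcal I\cup\mathcal F$ has $\lesssim kN(t)\lesssim k2^{t/8}$ members of level $t$. Their halves form a witness. ∎

### A.7. Proofs of Lemma 11 and Theorem 12

*Lemma 11.* By Lemma 5, the number of roots is $\lesssim2^{14M}$. Two boxes of equal volume whose shapes are more than $60M$ apart share at most a fraction $2^{-30M}$ of their volume. The intersections placed in $Z$ ther—one for each such pair of roots—have total $p$-mass $\lesssim2^{28M-30M}\le2^{-T/2}$.

Doob's maximal inequality, applied in each coordinate, gives $\|f^*\|_2\le2^d$. Therefore
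$$p(f^*>2^T\sqrt p)\le2^{-2T}\|f^*\|_2^2\lesssim2^{-T/2}.$$
Thus $p(Z)\le\epsilon/50$. The condition on shapes holds by construction. ∎

*Theorem 12.* Lemma 9 handles the null hypothesis and lets us assume $q(Z)\le\epsilon/4$ under the alternative. Let $h$ be a $k$-histogram within $\epsilon/200$ of $q$. Then
$$\int_{Z^c}(h-p)_+\ge0.74\epsilon .$$
We call the integral of $(h-p)_+$ over a set its *surplus*.

**Step 1: selecting pairs.** Cut the pieces on which $h>0$ into at most $2k$ boxes of $h$-mass at most $1/k$. By Lemma 4, these decompose, up to a null set, into disjoint dyadic boxes $D$ on which $h$ is constant. Give $D$ the index $t$ if $w_{t+1}<h(D)\le w_t$. At most $2k4^dN(t)$ boxes have index $t$.

Consider the pairs $(D,\ell)$ for which $(D\cap U_\ell)\setminus Z$ has positive surplus. These sets are disjoint. For such a pair $2^{\ell-1}|D|<h(D)$, so its level is at least the index of $D$. We discard three kinds of pairs.

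(a) Discard the pairs whose box has index greater than $T$. Their total $h$-mass is $\lesssim\sum_{t>T}N(t)2^{-t}\lesssim2^{-T/2}$.

(b) Let $a_D$ be the average of $\sqrt p$ over $D$. Discard a pair if $\sqrt p>2^Ta_D$ throughout $D\cap U_\ell$. By Markov's inequality, this removes at most a fraction $2^{-T}$ of each $D$, hence $h$-mass at most $2^{-T}$ in all. On $D\setminus Z$ we also have $\sqrt p\ge2^{-T}a_D$. At most $4T+2$ layers thus remain for each $D$.

(c) Discard the pairs of level $s\le H$ with $p(D\cap U_\ell)<2^{-7M}$. For these,
$$h(D\cap U_\ell)\le2\cdot2^{-7M}h(D)/w_s .$$
Each $D$ occurs in at most one pair of each level. The total is therefore at most $4\cdot2^{n+H-7M}\le4\cdot2^{-M}\lesssim2^{-T/2}$.

The retained pairs have surplus at least $0.7\epsilon$. For each $s\le T$, the number with level $s$ is $\lesssim k(s+1)N(s)\lesssim k2^{s/8}$. Their total number is
$$K\lesssim k(T+1)^2N(T)\lesssim k2^{T/8}.$$
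By (c), every retained pair of level at most $H$ defines a cell, since any enlargement of it to level $0$ is a root. At least one of the following three ranges of levels carries surplus $\epsilon/5$ or more.

**Step 2: levels at most $T$.** Let $C$ be a retained cell, with halves $E$ and $E'$, and put $g=h-p$. As $h$ is constant on $C$, the values of $g$ on one half dominate those on the other. After possibly changing the sign of $g$ and the names of the halves, there is a number $c\ge0$ with $g\ge c$ on $E$ and $g\le c$ on $E'$. The halves have equal volume, so $\int_{E'}g_+\le\int_Eg$. Hence
$$\int_C|g|\le3\Big|\int_Eg\Big|+\Big|\int_{E'}g\Big|.$$
Summing over these disjoint cells and replacing $h$ by $q$ gives
$$\sum_E|\nu(E)|\ge\frac\epsilon{15}-\frac\epsilon{100}\ge\frac\epsilon{20}.$$
These half-cells form a witness.

**Step 3: levels in $(T,H]$.** Enlarge each retained cell to a cell of level $T$. There are at most $K$ distinct enlarged cells. Their $q$-masses sum to at least $\epsilon/5-\epsilon/200$. Their $p$-masses sum to at most $Kw_T\lesssim2^{-T/2}$. Their halves again form a witness.

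**Step 4: levels above $H$.** Here we have at most $K$ disjoint sets of total $q$-mass at least $\epsilon/6$. Two sample points in any one of them trigger (R2). Let $\lambda_i$ be the expected numbers of points in these sets. The probability that none receives two points is
$$\prod_ie^{-\lambda_i}(1+\lambda_i)\le\exp\Big(-\frac14\sum_i\min(\lambda_i,\lambda_i^2)\Big).$$
Separating the terms with $\lambda_i\ge1$ from the others gives
$$\sum_i\min(\lambda_i,\lambda_i^2)\ge\min\Big\{\frac{m\epsilon}{12},\ \frac{m^2\epsilon^2}{144K}\Big\}.$$
We have $m\epsilon\ge\alpha$ and $m^2\epsilon^2/K\gtrsim\alpha^{2d}\beta^{-d}$. For large $\alpha$, rule (R2) therefore fires with probability at least $0.9$.

In Steps 2 and 3 the same rejection probability follows from Lemma 9. ∎

### A.8. Proofs of Theorem 13 and Corollary 14

*Theorem 13.* If $n<4d$, then $L\le2^{n+d}\lesssim1$. The claim then follows from the $\Omega(\sqrt k/\epsilon^2)$ lower bound for uniformity on $k$ points (Paninski, 2008), applied to $k$ parallel slabs.

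Let $n\ge4d$. Put $r=\lfloor n/2\rfloor$ and $a=n-r-d\ge n/4$. Cut the cube into $2^r$ equal slabs, and identify each with the cube by rescaling. In each slab, independently, choose one of the $N(a)$ nonnegative shapes with sum $a$ uniformly at random. This partitions the slab into $2^a$ boxes.

For each such box $D$, let $\psi_D$ be the product of the $\pm1$-valued Haar functions of its sides. With independent uniform signs $s_D$, set
$$q=1+2\epsilon\sum_Ds_D\psi_D .$$
This is a histogram with $2^{r+a+d}=k$ pieces. Its total variation distance from the uniform distribution is $\epsilon$, and its $\mathcal A_k$ distance is $2\epsilon$.

Let $q'$ be an independent copy. Haar functions of different shapes are orthogonal. A slab therefore contributes to $\int(q-1)(q'-1)$ only if the two chosen shapes agree, which has probability $1/N(a)$. In that case it contributes $4\epsilon^22^{-r-a}$ times a sum of $2^a$ independent signs.

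For a sample of size $u$, the $\chi^2$ divergence between the mixture of alternatives and the null satisfies
$$1+\chi^2=\mathbb E\Big(\int qq'\Big)^u\le\mathbb E\exp\Big(u\int(q-1)(q'-1)\Big)\le\Big(1+\frac{e^x-1}{N(a)}\Big)^{2^r},$$
where $x=8u^2\epsilon^42^{-2r-a}$. Suppose that
$$u^2\epsilon^4\le\tfrac1{200}\,2^{r+a}\min\{2^r,N(a)\}.\tag{5}$$
Then $x\le0.04$, and $1+\chi^2\le\exp(2^{r+1}x/N(a))\le e^{0.08}$. The two laws of the sample are within total variation distance $0.15$, so no tester can succeed with probability $2/3$ under both.

Finally, $2^{r+a}=2^{-d}k$, and (1) gives $N(a)\ge4^{-d}L$ and $2^r\gtrsim L$. The right side of (5) is thus $\gtrsim kL$. ∎

*Corollary 14.* For fixed $d$ we have $L=\Theta(n^{d-1})$, so the first claim follows from Theorems 10, 12 and 13.

If $d=o(n)$, then $2^{O(d)}$ and $L\le(e(n+d)/d)^d$ are both $k^{o(1)}$. Otherwise $d\ge\delta n$ along a subsequence, for some fixed $\delta>0$ that we may take as small as we wish. Adding independent uniform coordinates shows that the complexity is nondecreasing in $d$. Theorem 13 in dimension $d'=\lfloor\delta n\rfloor$ then gives the lower bound
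$$2^{-O(d')}\,\delta^{-(d'-1)/2}\,\sqrt k/\epsilon^2,$$
which is $k^{1/2+\Omega(1)}/\epsilon^2$ for small $\delta$. ∎
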